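# How Many Partitions Does Spatial Prediction Need? Limits of Multi-Resolution Ensembles on Enlarging Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-resolution ensembles combine local Gaussian process predictors over several partitions of space. They are known to do about as well as their best single partition. We determine how much better they can do. We consider a Matérn field with a nugget, observed at quasi-uniform sites in a large cube of dimension $d\ge2$. The predictor is a convex mixture of exact local kriging predictors over $L$ partitions, with at most $m$ sites per region. If the weights depend on location but not on the observed values, the smallest excess risk over the full Gaussian process is $m^{-L/(d-L+1)}$, up to logarithms, for $L\le d$. For $L>d$ it is exponentially small in $m^{1/d}$. The lower bound is topological. In the plane, two Voronoi partitions cannot improve on order $m^{-1}$, whereas two partitions built from thin rings attain $m^{-2}\log^4m$. With one global weight per partition, the optimal order is $m^{-2/d}+L^{-1}m^{-1/d}$. Nested partitions never improve on order $m^{-1/d}$.

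**Keywords:** Divide-and-conquer; excess risk; Gaussian process; spatial partitioning; waist inequality.

## 1 Introduction

Gaussian process (GP) regression is the standard model for predicting a spatial field from scattered measurements. At sites $s_1,\dots,s_n\in\mathcal S\subset\mathbb R^d$ one observes
$$y_j=w(s_j)+\varepsilon_j ,$$
where the $\varepsilon_j\sim N(0,\tau^2)$ are independent of each other and of $w$. The field $w$ is a centered GP whose Matérn covariance $\kappa$ has variance $\eta^2$, range $\phi$ and smoothness $\nu$. Exact prediction takes $O(n^3)$ operations.

Global approximations lower this cost by reducing the rank. An example is the predictive process (PP) of Banerjee et al. (2008), analyzed by Song et al. (2025). Local approximations instead fit one GP to each cell of a partition. Szabó et al. (2025) obtain contraction rates for this approach on a fixed domain, and Rullière et al. (2018) study how to aggregate the local predictions. Errors at cell boundaries can be reduced by patching neighboring cells (Park and Apley, 2018) or by mixing over shifted partitions (Gonçalves et al., 2026).

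Bianco and Klein (2026) combine the two approaches. Their ensemble of predictive processes (EPP) fits a PP to each cell of a Voronoi partition. Their multi-resolution ensemble (MREPP) mixes $L$ such partitions, which need not be nested. Their Corollary 1 treats regions of fixed size $m$ with inducing points at the sites, and is used to explain experiments on enlarging domains. Their Proposition 2 shows that the MREPP matches its best EPP up to a calibration error. They propose location-dependent resolution weights as future work.

This leaves open how much can be gained from more partitions, from non-nesting, and from location-dependent weights. We answer these questions for the local predictors of their Corollary 1, on enlarging domains with quasi-uniform sites. There are three contributions.

1. With location-dependent weights, the optimal exponent of the excess risk is $L/(d-L+1)$ for $L\le d$. Decay faster than every power of $m$ is possible if and only if $L\ge d+1$.
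2. For two partitions of the plane, convex cells give the exponent $1$, while the optimum is $2$. Voronoi partitions therefore lose almost a full power of $m$.
3. Global resolution weights can at best square the excess risk of the best EPP. We find the exact order for every $L$.

The proofs use several earlier ideas. Averaging over partitions is known to reduce the order of the bias of histograms and random forests (Scott, 1985; Arlot and Genuer, 2014). The use of $d+1$ diagonally shifted grids is classical in geometry (Chan, 1998). Our main lower bound rests on the cube-coloring theorem of Karasev (2013) and Matdinov (2013), which builds on the filling method of Gromov (2010). We adapt their argument to allow an uncolored set, construct partitions that nearly attain the resulting bound, and show that the uncolored set forces prediction error.

Section 2 sets up the problem. Sections 3 and 4 treat location-dependent and global weights, and Section 5 discusses limitations. All proofs are in the Supplementary Material below.

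## 2 Spatial prediction on an enlarging domain

### 2.1 Design and excess risk

**Assumption 1.** Let $d\ge2$, let $\mathcal S=[0,N)^d$ for an integer $N$, and let $F$ be uniform on $\mathcal S$.

- (A) Distinct sites are at distance at least $r>0$.
- (B) Each unit cube $Q_z=z+[0,1)^d$, $z\in\{0,\dots,N-1\}^d$, contains a site.
- (C) The parameters $\eta^2,\phi,\nu,\tau^2$ are fixed, known and positive.

Thus $n\asymp N^d$. Let $\mu(s)=\mathbb E[w(s)\mid y]$ be the full GP predictor. Its error does not vanish as $N$ grows, so we assess a predictor $\hat\mu$ based on $y$ by its *excess risk*
$$\mathcal R=\mathbb E\|\hat\mu-w\|^2_{L^2(F)}-\mathbb E\|\mu-w\|^2_{L^2(F)}=\mathbb E\|\hat\mu-\mu\|^2_{L^2(F)} .$$

### 2.2 Ensembles of local predictive processes

**Definition 1.** An *$(L,m)$-ensemble* with overlap $\delta\ge0$ consists of the following.

- For each *resolution* $l=1,\dots,L$, a finite partition of $\mathcal S$ into nonempty measurable *cells* $\mathcal V_{l,k}$. If $\delta>0$, the cells must be convex.
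- *Regions* $\mathcal S_{l,k}=\mathcal V_{l,k}+\{x:\|x\|\le\delta\}$, each containing at most $m$ sites.
- Nonrandom measurable weights $\pi_{l,k}(s)\ge0$ with $\sum_{l,k}\pi_{l,k}(s)=1$.

Its predictor is
$$\hat\mu(s)=\sum_{l,k}\pi_{l,k}(s)\,\mu_{l,k}(s),\qquad \mu_{l,k}(s)=\mathbb E[w(s)\mid y_j: s_j\in\mathcal S_{l,k}].$$

The *member* $\mu_{l,k}$ is the mean of the local PP whose inducing points are the sites of its region. Cells and weights may be optimized for the design and the covariance. The definition includes the overlapping Voronoi regions and kernel weights of Bianco and Klein (2026). We do not require the resolutions to have different numbers of cells.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $d,r,\eta,\phi,\nu,\tau,\delta$.

**Assumption 2.** For a sufficiently large $C$, we have $m\ge C$ and $N\ge Cm$.

This holds, for example, when $m$ is large and fixed and $n\to\infty$.

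## 3 Ensembles with location-dependent weights

### 3.1 Arbitrary partitions

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) If $1\le L\le d$, every $(L,m)$-ensemble satisfies*
$$\mathcal R\ge c\,m^{-L/(d-L+1)} .$$
*If all partitions refine the first, then $\mathcal R\ge c\,m^{-1/d}$ for every $L\ge1$.*

*(b) If $1\le L\le d$, some $(L,m)$-ensemble with $\delta=0$ satisfies*
$$\mathcal R\le C\left(\frac{\log^d m}{m}\right)^{L/(d-L+1)} .$$

*(c) If $L\ge d+1$, some $(L,m)$-ensemble of cubic grids with $\delta=0$ satisfies $\mathcal R\le C\exp(-cm^{1/d})$.*

The reason for (a) is that a mixture is accurate at a location only if one of its members sees all nearby sites. When $L\le d$, topology forces the boundaries of all $L$ partitions to come close together somewhere. The proof determines how often this must happen. The exponents do not depend on $\nu$. In three dimensions they are $1/3$, $1$ and $3$ for $L=1,2,3$.

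### 3.2 Voronoi partitions

**Theorem 2.** *Let $d=2$ and $L\in\{1,2\}$. Under Assumptions 1 and 2, every $(L,m)$-ensemble with convex cells satisfies $\mathcal R\ge c\,m^{-L/2}$. Square grids with $\delta=0$ attain this order.*

No balance or shape condition is imposed on the convex cells, so the lower bound covers every Voronoi tessellation. The planar construction for Theorem 1(b) uses concentric square rings of width about $\log m$ and diameter up to about $m/\log m$. The rings of one resolution cover the boundaries of the other, except near a sparse set of corners.

### 3.3 Low-rank members

For $L\le2$, which includes every $L\le d$ in the plane, the lower bound extends to other local methods under a mild restriction on the cells.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $L\le2$ and $\delta=0$. Suppose each cell is a union of cubes $Q_z$ and contains at most $m$ sites. If $\hat\mu(s)$ is any function of the observations in the cells containing $s$, then $\mathcal R\ge c\,m^{-L/(d-L+1)}$.*

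This allows arbitrary inducing points, locally estimated parameters, robust local fits and negative weights.

## 4 Ensembles with global resolution weights

The MREPP uses *global* resolution weights. That is, $\pi_{l,k}(s)=p_l\,\omega_{l,k}(s)$, where $p$ is a probability vector, $\omega_{l,k}\ge0$ and $\sum_k\omega_{l,k}(s)=1$. Fix the $\omega_{l,k}$. Write $\mathcal R(p)$ for the excess risk of the ensemble and $\mathcal R_l$ for that of the EPP $\mu_l=\sum_k\omega_{l,k}\mu_{l,k}$. The oracle inequality of Bianco and Klein has the following converse.

**Proposition 2.** *For the members of Definition 1, with any design, any regions and any $F$,*
$$\eta^{-2}\big(\min_l\mathcal R_l\big)^2\le\min_p\mathcal R(p)\le\min_l\mathcal R_l .$$

Let $m_l\le m$ be the largest number of sites in a region of resolution $l$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for every $L\ge1$.*

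*(a) Every $(L,m)$-ensemble with global weights satisfies*
$$\mathcal R\ge c\Big(m^{-2/d}+\frac1{\sum_l m_l^{1/d}}\Big)\ge c\big(m^{-2/d}+L^{-1}m^{-1/d}\big).$$

*(b) Equally weighted shifted cubic grids with $\delta=0$ attain $\mathcal R\le C(m^{-2/d}+L^{-1}m^{-1/d})$.*

*(c) If $p$ is replaced by any random probability vector, such as one fitted on a calibration set, then*
$$\mathbb E\|\hat\mu-\mu\|^2_{L^2(F)}\ge\min_p\mathcal R(p)-CLn^{-1/2}.$$

**Theoretical and practical implications.** Suppose region sizes fall geometrically, say $m_{l+1}\le m_l/2$. Then (a) gives $\mathcal R\ge cm_1^{-1/d}$, the order attained by a single grid. To reach the squared rate with global weights, one needs at least of order $m^{1/d}$ resolutions. Location-dependent weights surpass that rate with a number of resolutions that does not grow with $m$. Table 1 collects the planar rates.

| Partitions | Resolution weights | Optimal order of $\mathcal R$ |
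|---|---|---|
| One, or any number nested | either kind | $m^{-1/2}$ |
| Any number $L$ | global | $m^{-1}+L^{-1}m^{-1/2}$ |
| Two, convex cells | location-dependent | $m^{-1}$ |
| Two, arbitrary cells | location-dependent | between $m^{-2}$ and $m^{-2}\log^4m$ |
| Three or more | location-dependent | at most $\exp(-c\sqrt m)$ |

*Table 1: Excess risk of $(L,m)$-ensembles for $d=2$ under Assumptions 1 and 2.*

## 5 Discussion

In the setting studied here, non-nesting is necessary for any gain in rate, and global weights limit the gain to a square. Three shifted grids with location-dependent weights reach excess risk $\epsilon$ in the plane with $O(\log^2(1/\epsilon))$ sites per region. Two partitions need at least of order $\epsilon^{-1/2}$ sites per region.

The overlap $\delta$ is fixed in our lower bounds, and an overlap that grows with $m$ can take the place of extra resolutions. However, for $\delta=0$ the first bound in Theorem 1(a) uses only that each site lies in at most $L$ regions. Any convex mixture of such members with nonrandom weights and superpolynomial accuracy must therefore use some sites $d+1$ times.

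The lower bounds for Definition 1 also persist under contamination, relative to the clean full GP. Adding a nonrandom vector to $y$ adds only a squared bias to the risk of a linear predictor.

Some questions remain open. We have not closed the logarithmic gap in Theorem 1 for $2\le L\le d$, and we give no matching lower bound for part (c). Low-rank members are covered only by Proposition 1. The proofs use a positive nugget and separated sites, so they do not address infill asymptotics.

# Supplementary Material

## A Kriging weights

Let $\Gamma=(\kappa(s_i-s_j))_{i,j}$, $\Sigma=\Gamma+\tau^2I$ and $v(s)=(\kappa(s-s_j))_j$. Then $\mu(s)=\sum_ja_j(s)y_j$ with $a(s)=\Sigma^{-1}v(s)$. For a set $A$ of sites, put
$$\mu_A(s)=\mathbb E[w(s)\mid y_A],\qquad e_A(s)=\mathbb E(\mu(s)-\mu_A(s))^2 .$$
We write $e_{l,k}$ when $A$ is the set of sites in $\mathcal S_{l,k}$. By the tower property, $\mu_A(s)=\mathbb E[\mu(s)\mid y_A]$.

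Since $0\le\kappa(x)\le Ce^{-\|x\|/(2\phi)}$ and the sites are separated, $\Gamma$ has bounded row sums. Hence $\tau^2I\preceq\Sigma\preceq\Lambda I$ for a constant $\Lambda$.

**Lemma A.1.** *There is a constant $\beta>0$ such that, for every finite $r$-separated design and every $s$:*

*(i) $\sum_je^{2\beta\|s-s_j\|}a_j(s)^2\le C$.*

*(ii) If $A$ contains all sites at distance less than $t$ from $s$, then $e_A(s)\le Ce^{-2\beta t}$.*

*(iii) Every function $g$ of $y_A$ satisfies $\mathbb E(\mu(s)-g)^2\ge\tau^2\sum_{j\notin A}a_j(s)^2$.*

*Proof.* For (i) we use the conjugation argument of Combes and Thomas (1973). Let $W=\operatorname{diag}(e^{\beta\|s-s_j\|})$. The entries of $W\Sigma W^{-1}-\Sigma$ are bounded in absolute value by $\kappa(s_i-s_j)(e^{\beta\|s_i-s_j\|}-1)$. For $\beta\le1/(4\phi)$, the row and column sums of these bounds are at most $C\beta$. Choose $\beta$ so that also $C\beta\le\tau^2/2$. Then $\|(W\Sigma W^{-1})^{-1}\|\le2\tau^{-2}$, and
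$$\|Wa(s)\|\le2\tau^{-2}\|Wv(s)\|\le C.$$

Part (ii) follows from (i), because
$$e_A(s)\le\mathbb E\Big(\sum_{j\notin A}a_j(s)y_j\Big)^2\le\Lambda\sum_{j\notin A}a_j(s)^2 .$$
The right side of (iii) equals $\operatorname{Var}(\mu(s)\mid w,y_A)$, which proves (iii). ∎

Kriging weights can change sign. The next lemma shows that nearby weights are nevertheless rarely small, uniformly over designs.

**Lemma A.2.** *For each $\rho>0$ there is $c_0>0$, independent of $N$ and of the design, with the following property. Every $Q_z$ has a subset $Q_z^*$ of volume at least $1/2$ such that $|a_j(s)|\ge c_0$ whenever $s\in Q_z^*$ and $\|s-s_j\|\le\rho$.*

*Proof.* Only boundedly many sites lie within $\rho$ of $Q_z$. It therefore suffices to show that the volume of
$$\{s:\|s-s_j\|\le\rho,\ |a_j(s)|<\xi\}$$
tends to zero as $\xi\to0$, uniformly over $j$ and over finite $r$-separated designs.

Suppose not, and translate the offending site to the origin. We obtain $\epsilon>0$ and weight functions
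$$g_t(s)=\sum_iq_i^{(t)}\kappa(s-x_i^{(t)}),\qquad t=1,2,\dots,$$
such that $|g_t|<1/t$ on a subset of $\{\|s\|\le\rho\}$ of volume at least $\epsilon$. The coefficients are entries of $\Sigma^{-1}$, so $|q_i^{(t)}|\le\tau^{-2}$. Since $\Sigma^{-1}\Gamma\succeq\Gamma/\Lambda$, we also have $g_t(0)\ge\eta^2/\Lambda$.

Order the sites of each design by their norms, so that $\|x_i^{(t)}\|\ge ci^{1/d}$ for $i\ge2$. Pass to a diagonal subsequence along which, for each $i$, either the site and its coefficient converge, or the site escapes to infinity or ceases to exist. By exponential decay, $g_t$ converges locally uniformly to
$$g=\sum_iq_i\kappa(\cdot-x_i),$$
where the $x_i$ are separated and the $q_i$ are bounded. The function $g$ is continuous and $g(0)>0$.

The kernel $\kappa(x)$ is a multiple of $u^\nu K_\nu(u)$ with $u=(x\cdot x)^{1/2}/\phi$. This is holomorphic on the set of complex $x$ with $\|\operatorname{Im}x\|<\|\operatorname{Re}x\|/2$. On that set,
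$$\operatorname{Re}u\ge\frac{\|\operatorname{Re}x\|}{2\phi},\qquad |u|\le\frac{2\|\operatorname{Re}x\|}{\phi},\qquad |K_\nu(u)|\le K_\nu(\operatorname{Re}u).$$
The series for $g$ therefore converges uniformly on a complex neighborhood of each point of $\mathbb R^d\setminus\{x_i\}$. So $g$ is real analytic on this set, which is connected because $d\ge2$. As $g\not\equiv0$, its zero set has volume zero.

On the other hand, uniform convergence shows that $\{\|s\|\le\rho,\ |g(s)|\le\xi\}$ has volume at least $\epsilon$ for every $\xi>0$. Letting $\xi\to0$ gives a contradiction. ∎

The last lemma of this section rules out cancellation between the errors of different members.

**Lemma A.3.** *For nonrandom weights $\pi_k\ge0$ summing to one and any sets $A_k$ of sites,*
$$\mathbb E\Big(\mu(s)-\sum_k\pi_k\mu_{A_k}(s)\Big)^2\ge\eta^{-2}\Big(\sum_k\pi_ke_{A_k}(s)\Big)^2 .$$

*Proof.* Since $\mu_A(s)$ is an orthogonal projection of $\mu(s)$, we have $\mathbb E[(\mu(s)-\mu_A(s))\mu(s)]=e_A(s)$. Average this identity with weights $\pi_k$, and apply Cauchy–Schwarz with $\mathbb E\mu(s)^2\le\eta^2$. ∎

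## B A covering inequality with an exceptional set

Consider the cubical complex with vertex set $\{1,\dots,D\}^d$, where $D\ge2$. A $k$-cochain $u$ assigns an element of $\mathbb Z/2$ to each unit $k$-face, and $|u|$ counts its nonzero values. The coboundary $\partial^*u$ assigns to each $(k+1)$-face the sum of $u$ over its boundary. We call $u$ a cocycle if $\partial^*u=0$.

The first lemma is Lemma 2.2 of Matdinov (2013), with coefficients modulo two. We include its proof.

**Lemma B.1.** *If $k\ge1$ and $u$ is a $k$-cocycle, then $u=\partial^*f$ for some $f$ with $|f|\le dD|u|$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Choose a slice $\{x_d=t\}$ on which the restriction $u_0$ of $u$ satisfies $|u_0|\le|u|/D$. By induction, $u_0=\partial^*f_0$ with $|f_0|\le(d-1)|u|$.

Set $f=0$ on faces that extend in the last direction. On the others set
$$f(\sigma\times\{x\})=f_0(\sigma)+u(\sigma\times[t,x]),$$
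where the last term sums $u$ over the unit faces between heights $t$ and $x$. Then $\partial^*f=u$ on faces $\sigma\times[x,x+1]$ by definition. It also holds on faces $\sigma'\times\{x\}$, because $u$ sums to zero over the boundary of $\sigma'\times[t,x]$. Finally, $|f|\le D|f_0|+D|u|\le dD|u|$. ∎

For $B=\emptyset$, the next lemma is the theorem of Karasev (2013) and Matdinov (2013). The proof follows Karasev's descending induction.

**Lemma B.2.** *Let $1\le L\le d$ and $B\subset\{1,\dots,D\}^d$. Label the vertices outside $B$ so that each label is used at most $m$ times and each unit $d$-face carries at most $L$ labels. Then, for a constant $C_d\ge1$ depending only on $d$,*
$$D^d\le C_d\big(mD^{L-1}+|B|D^L\big).$$

*Proof.* Give all vertices of $B$ one new label $*$. Divide each $k$-face into the $k!$ simplices spanned by the monotone edge paths from its lowest to its highest vertex. These triangulations agree on common faces.

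For a set $J$ of $k+1$ labels, define the $k$-cochain $\zeta_J$ as follows. Its value on a face is the parity of the number of $k$-simplices of that face whose vertices carry exactly the labels $J$. A $(k+1)$-simplex has one such facet if its labels are $J\cup\{j\}$ for some $j\notin J$. Otherwise it has zero or two. Hence
$$\partial^*\zeta_J=\sum_{j\notin J}\zeta_{J\cup\{j\}} .$$

Put $f_J=0$ for $|J|\ge d+2$. For $|J|=d+1,d,\dots,1$ in turn, define
$$u_J=\zeta_J+\sum_{j\notin J}f_{J\cup\{j\}} .$$
When $|J|\ge2$, use Lemma B.1 to choose $f_J$ with $\partial^*f_J=u_J$ and $|f_J|\le dD|u_J|$. This is possible because each $u_J$ is a cocycle. In top dimension that is automatic. In lower dimensions,
$$\partial^*u_J=\sum_{j\notin J}\big(\zeta_{J\cup\{j\}}+u_{J\cup\{j\}}\big)=\sum_{j\notin J}\ \sum_{j'\notin J\cup\{j\}}f_{J\cup\{j,j'\}}=0,$$
since every term occurs twice.

Each $u_{\{i\}}$ is a $0$-cocycle, and is therefore constant. Moreover $\sum_iu_{\{i\}}=\sum_i\zeta_{\{i\}}\equiv1$, because each $f_{\{i,j\}}$ occurs twice. So some label $i$ has $u_{\{i\}}\equiv1$.

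Fix this $i$. Let $U_k$ and $Z_k$ be the sums of $|u_J|$ and $|\zeta_J|$ over the sets $J\ni i$ of size $k+1$. Then $U_0=D^d$, $U_d=Z_d$, and $U_k\le Z_k+(k+1)dD\,U_{k+1}$ for $k<d$. Therefore
$$D^d\le\sum_{k=0}^dk!\,(dD)^kZ_k .$$

Now $Z_k$ is at most the number of $k$-simplices that carry $k+1$ distinct labels including $i$. Each vertex belongs to boundedly many simplices. There are three cases.

- If $k<L$, then $Z_k\le C(m+|B|)$, since the label $i$ is used at most $m+|B|$ times.
- If $k=L$, each counted simplex has a vertex in $B$, so $Z_L\le C|B|$.
- If $k>L$, there is no such simplex.

Substituting these bounds proves the lemma. ∎

## C Proofs of the lower bounds

### C.1 Reduction to a counting problem

Put $\rho=\delta+5\sqrt d$, and take $c_0$ and $Q_z^*$ from Lemma A.2. Call $z$ *interior* if every point within $\rho$ of $Q_z$ lies in $\mathcal S$. The interior indices form a discrete cube of side at least $N/2$.

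Let $Q_z^+=z+[-1,2)^d$. If all cells of the ensemble are convex, we say that a cell *holds* $z$ when it contains $Q_z^+$. Otherwise $\delta=0$, and we say that a cell holds $z$ when it contains all sites in $Q_z^+$.

**Lemma C.1.** *If $z$ is interior and $\mathcal V_{l,k}$ does not hold $z$, then $e_{l,k}(s)\ge\tau^2c_0^2$ for all $s\in Q_z^*$.*

*Proof.* By Lemmas A.1(iii) and A.2, it suffices to find a site outside $\mathcal S_{l,k}$ within distance $\rho$ of $s$. In the nonconvex case this is immediate.

In the convex case take $x\in Q_z^+\setminus\mathcal V_{l,k}$, and a unit vector $b$ with $\langle x'-x,b\rangle\le0$ for all $x'\in\mathcal V_{l,k}$. The point $x+(\delta+2\sqrt d)b$ lies in $\mathcal S$, so some site $s_j$ is within $\sqrt d$ of it. Then $\langle s_j-x,b\rangle>\delta$, which gives $s_j\notin\mathcal S_{l,k}$. Also $\|s_j-s\|\le\rho$. ∎

Let $B_l$ be the set of interior indices held by no cell of resolution $l$. Put
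$$B=\bigcap_lB_l,\qquad E_l=\bigcup_{z\in B_l}Q_z^*,\qquad p_l(s)=\sum_k\pi_{l,k}(s).$$
Lemmas A.3 and C.1 give
$$\mathcal R\ge c\int\Big(\sum_lp_l(s)\mathbf 1_{E_l}(s)\Big)^2dF(s)\ge cN^{-d}|B| .\tag{1}$$

### C.2 Proof of Theorem 1(a)

Label each interior $z\notin B$ by a cell that holds it. That cell contains a site of $Q_z$, so each label is used at most $m$ times.

Consider the $2^d$ indices of a unit $d$-face, and a site in one of their cubes. This site lies in $Q_z^+$ for each of these indices, and hence in every cell that labels one of them. A site lies in only $L$ cells, so the face carries at most $L$ labels.

Take $D=\lceil(2C_dm)^{1/(d-L+1)}\rceil$, so that $C_dmD^{L-1}\le D^d/2$. By Lemma B.2, every interior discrete cube of side $D$ contains at least $D^{d-L}/(2C_d)$ indices of $B$. Since $N\ge Cm$, there are at least $c(N/D)^d$ disjoint such cubes. Therefore
$$|B|\ge cN^dD^{-L}\ge cN^dm^{-L/(d-L+1)} .\tag{2}$$
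This count is valid for every $m\ge1$ with $N\ge Cm$. Together with (1), it proves the first claim.

If all partitions refine the first, an index held by any cell is also held at resolution one. So $B=B_1$, and (2) with $L=1$ proves the second claim. ∎

### C.3 Proof of the lower bound in Theorem 2

The case $L=1$ is Theorem 1(a), so let $L=2$. Define the *core* of a cell $\mathcal V$ as
$$\mathcal V^-=\{x:x+[-\tfrac12,\tfrac12]^2\subset\operatorname{int}\mathcal V\}.$$
Cores are bounded, open and convex, and cores of the same resolution are disjoint. If $\mathcal V$ holds $z$, then $Q_z\subset\mathcal V^-$. Let $\mathcal M$ be the family of distinct nonempty cores that are maximal under inclusion among both resolutions.

By (1), we may assume $|B|<N^2/8$. Then at least $N^2/8$ cubes are held. Each lies in a core of $\mathcal M$, and a core contains at most $m$ cubes. Hence $|\mathcal M|\ge N^2/(8m)$.

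Take $\mathcal V^-\in\mathcal M$. Its boundary is connected and meets no core of its own resolution. Suppose the disjoint open cores of the other resolution covered this boundary. Then a single one would cover it. By convexity, that core would strictly contain $\mathcal V^-$, which contradicts maximality. So some boundary point $x_{\mathcal V}$ lies in no core, and the unit cube containing it is held by no cell.

The open unit square centered at $x_{\mathcal V}$ is contained in $\mathcal V$. Points chosen for different cells of the same resolution therefore lie in different unit cubes. This gives at least $|\mathcal M|/2$ cubes held by no cell, of which at most $CN$ are not interior. Thus
$$|B|\ge\frac{N^2}{16m}-CN\ge\frac{N^2}{32m}$$
by Assumption 2. Now apply (1). ∎

### C.4 Proof of Proposition 1

Call $z$ *deficient* if some cube $Q_{z'}\subset\mathcal S$ with $\|z'-z\|_\infty\le2$ shares no cell with $Q_z$. In that case predictions in $Q_z$ ignore a site within distance $3\sqrt d$. By Lemmas A.1(iii) and A.2, $\mathbb E(\hat\mu(s)-\mu(s))^2\ge\tau^2c_0^2$ on $Q_z^*$.

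Let $z$ be interior, and suppose none of the $3^d$ cubes in $Q_z^+$ is deficient. Then any two of them share a cell. We claim that all of them lie in one cell. This is clear for $L=1$. For $L=2$, suppose they meet at least two cells of the first resolution. Any two cubes in different cells of that resolution must share their second cell. These pairs connect all the cubes, so the second cell is common to all.

Every $z\in B$ therefore has a deficient cube in $Q_z^+$. There are at least $3^{-d}|B|$ deficient cubes, and (2) completes the proof. ∎

### C.5 Proofs of Proposition 2 and Theorem 3(a), (c)

By convexity, $\sum_k\omega_{l,k}(s)e_{l,k}(s)\ge\mathbb E(\mu(s)-\mu_l(s))^2$. Lemma A.3 and Jensen's inequality then give $\mathcal R(p)\ge\eta^{-2}(\sum_lp_l\mathcal R_l)^2$. This proves the left inequality of Proposition 2. The right one follows by putting all weight on one resolution.

For Theorem 3(a), apply (2) to each resolution separately to get $F(E_l)\ge cm_l^{-1/d}$. By Jensen's inequality, the integral in (1) is at least
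$$\Big(\sum_lp_lF(E_l)\Big)^2\ge cm^{-2/d}.$$
Dropping the cross terms and using Cauchy–Schwarz, it is also at least
$$\sum_lp_l^2F(E_l)\ge\frac{c}{\sum_lm_l^{1/d}} .$$
Averaging the two bounds proves (a).

For (c), let $G_{ll'}=\langle\mu-\mu_l,\mu-\mu_{l'}\rangle_{L^2(F)}$, so that $\mathcal R(p)=p^\top(\mathbb EG)p$. Lemma A.1(i) applies to the sites of each region. Hence the coefficient of $y_j$ in $\mu(s)-\mu_l(s)$ is at most $Ce^{-\beta\|s-s_j\|}$ in absolute value. It follows that $G_{ll'}=y^\top My$ for a matrix $M$ with
$$|M_{ij}|\le CN^{-d}e^{-\beta\|s_i-s_j\|/2}.$$
Therefore $\operatorname{Var}G_{ll'}\le2\Lambda^2\sum_{i,j}M_{ij}^2\le C/n$. For any random probability vector $\hat p$,
$$\mathbb E\,\hat p^\top G\hat p\ge\min_p\mathcal R(p)-\mathbb E\max_{l,l'}|G_{ll'}-\mathbb EG_{ll'}|\ge\min_p\mathcal R(p)-CLn^{-1/2}.\qquad∎$$

## D Proofs of the upper bounds

We take $\delta=0$, construct partitions of $\mathbb R^d$, and intersect their cells with $\mathcal S$. The *depth* of $s$ at a resolution is its $\ell_\infty$-distance to the complement of its cell. By Lemma A.1(ii), at depth $t$ the member for that cell has $e_{l,k}(s)\le Ce^{-2\beta t}$. Except in Theorem 3(b), we give all weight at $s$ to the first cell in which $s$ is deepest.

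We write $s^{(i)}$ for the $i$th coordinate of $s$. By separation, a box with sides at most $b_1,\dots,b_d$, where each $b_i\ge1$, contains at most $C\prod_ib_i$ sites.

### D.1 Shifted grids

Let $D=cm^{1/d}$, with $c$ small enough that a cube of side $D$ contains at most $m$ sites. Resolution $l$ cuts every coordinate at the points $lD/L+D\mathbb Z$. A coordinate can be at distance less than $D/(2L)$ from the cuts of at most one resolution.

*Theorem 1(c).* Take $L=d+1$ and give any further resolutions weight zero. There are only $d$ coordinates, so every point has depth at least $D/(2d+2)$ at some resolution. Hence $\mathcal R\le Ce^{-cD}$.

*The case $L\le d$.* Let $T(s)$ be the largest depth of $s$. If $T(s)<t\le D/(2L)$, then $L$ distinct coordinates are each within $t$ of a cut. So $F(T<t)\le C(t/D)^L$, and this bound is trivial for larger $t$. Therefore
$$\mathcal R\le C\int_0^\infty e^{-2\beta t}(t/D)^L\,dt\le Cm^{-L/d}.$$
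This proves the upper bound in Theorem 2, and Theorem 1(b) for $L=1$.

*Theorem 3(b).* For arbitrary $L$, give weight $1/L$ to each cell containing $s$. Put $g(x)=\sum_{k\in\mathbb Z}e^{-\beta|x-kD/L|}$. By Minkowski's inequality,
$$\big(\mathbb E(\hat\mu(s)-\mu(s))^2\big)^{1/2}\le\frac CL\sum_{i=1}^dg(s^{(i)}).$$
We have $\sup g\le C(1+L/D)$, and the mean of $g$ over $[0,N)$ is at most $CL/D$. Hence
$$\mathcal R\le\frac C{L^2}\cdot\frac LD\Big(1+\frac LD\Big)=C\Big(\frac1{LD}+\frac1{D^2}\Big).\qquad∎$$

### D.2 Thin shells: Theorem 1(b) for $2\le L\le d$

Set
$$h=\frac d\beta\log m,\qquad D=c\Big(\frac m{h^{L-1}}\Big)^{1/(d-L+1)},$$
with a small $c$ chosen below. Assumption 2 ensures that $h\ge1$ and $4L^2h\le D\le N$.

Let $t_i(x)=\operatorname{dist}(x^{(i)},D\mathbb Z)$, and let $t_{(1)}\le\dots\le t_{(d)}$ be these numbers in increasing order. Each $t_{(j)}$ is $1$-Lipschitz in the $\ell_\infty$ norm. Define
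$$\Phi(x)=(t_{(1)}(x),\dots,t_{(L-1)}(x))\in\mathbb R^{L-1}.$$

*The partitions.* For $l=1,\dots,L$, let $\mathcal G_l$ be the grid of half-open cubes in $\mathbb R^{L-1}$ with cuts at $2lh+2Lh\mathbb Z$. As in Section D.1, every point of $\mathbb R^{L-1}$ has depth at least $h$ in one of these $L$ grids.

Let $I=I_1\times\dots\times I_{L-1}$ be a cube of $\mathcal G_l$. Its sides have total length $2L(L-1)h<2L^2h$, so we can choose
$$\lambda_I\in(0,2L^2h)\setminus(I_1\cup\dots\cup I_{L-1}).$$
Cut $\mathbb R^d$ into half-open boxes at the points $D\mathbb Z\pm\lambda_I$ in every coordinate. Since $\lambda_I<D/2$, these cuts are exactly the sets $\{t_i=\lambda_I\}$. The cells of resolution $l$ are the nonempty intersections of $\Phi^{-1}(I)$ with these boxes, as $I$ ranges over $\mathcal G_l$. They form a partition.

*Cell sizes.* Each box has sides at most $D$. For $x\in\Phi^{-1}(I)$, there are distinct coordinates $i_1,\dots,i_{L-1}$ with $t_{i_j}(x)\in I_j$. Within the box, each of these conditions confines one coordinate to boundedly many intervals of length at most $Ch$.

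A cell is therefore covered by boundedly many boxes with $L-1$ sides at most $Ch$ and the remaining sides at most $D$. It contains at most $Ch^{L-1}D^{d-L+1}$ sites. This is at most $m$ when $c$ is small enough.

*Depth.* Suppose $t_{(L)}(s)>(2L^2+1)h$. Choose $l$ and $I\in\mathcal G_l$ such that $\Phi(s)$ has depth at least $h$ in $I$. If $\|x-s\|_\infty<h$, then $\Phi(x)\in I$ and $t_{(L)}(x)>\lambda_I$.

The first fact gives $t_{(j)}(x)\ne\lambda_I$ for $j<L$. The second gives the same for $j\ge L$. So the open $\ell_\infty$-ball of radius $h$ about $s$ lies in $\Phi^{-1}(I)$ and meets no cut. It is therefore contained in one cell, and $s$ has depth at least $h$.

*Risk.* At each remaining point, at least $L$ coordinates are within $(2L^2+1)h$ of $D\mathbb Z$. These points have $F$-measure at most $C(h/D)^L$. Since $e_A(s)\le\eta^2$ always,
$$\mathcal R\le Ce^{-2\beta h}+C\Big(\frac hD\Big)^L\le Cm^{-2d}+C\Big(\frac{h^d}m\Big)^{L/(d-L+1)} .$$
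As $L/(d-L+1)\le d$ and $h\asymp\log m$, this proves Theorem 1(b). ∎
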